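# A Short Proof of Strong Convergence of the Hybrid Method for Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Kimura and Nakajo on the strong convergence of the hybrid method to a common solution of a sequence of variational inequalities. As in their work, the space is 2-uniformly convex with a uniformly Gâteaux differentiable norm, and the operators satisfy five conditions of monotonicity, boundedness, and closedness type. The proof rests on two inequalities and covers the generalized and the metric projection together. The step sizes must stay away from zero, but may now attain their upper bound. As an application, uniform smoothness is weakened to uniform Gâteaux differentiability in their result for inverse strongly monotone operators.

## 1. Introduction

In what follows, $E$ is a real Banach space with dual $E^*$ and pairing $\langle\cdot,\cdot\rangle$, and $\mathbb N=\{1,2,\dots\}$. Given a nonempty closed convex set $C\subset E$ and an operator $A:C\to E^*$, the variational inequality problem [1] asks for a point of

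$$\mathrm{VI}(C,A)=\{z\in C:\langle w-z,Az\rangle\ge0\ \text{ for all } w\in C\}.\tag{1}$$

The operator is called $\alpha$-inverse strongly monotone, where $\alpha>0$, if $\langle v-w,Av-Aw\rangle\ge\alpha\|Av-Aw\|^2$ for all $v,w\in C$.

The hybrid method of Haugazeau [2] repeatedly projects the initial point onto the intersection of two half-spaces containing the solution set. It was developed in Hilbert spaces by Solodov and Svaiter [3], Bauschke and Combettes [4], and Nakajo and Takahashi [5]. Banach space versions are due to Combettes [6], Kamimura and Takahashi [7], Ohsawa and Takahashi [8], and Bauschke and Combettes [9], among others. Iiduka and Takahashi [10] used it to find a zero of an inverse strongly monotone operator on a 2-uniformly convex and uniformly smooth space. Kimura and Nakajo then proved the following theorem. Its notation is explained in Section 2, and conditions (i)–(v) are listed in Section 3.

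**Theorem 1** (Kimura and Nakajo [11, Theorem 8]). *Suppose that $E$ is 2-uniformly convex with a uniformly Gâteaux differentiable norm, that $C\subset E$ is nonempty, closed, and convex, and that $A_n:C\to E^*$ satisfy (i)–(v). Suppose that $\inf_n\lambda_n>0$ and $\inf_n(2c_1\alpha_n-\lambda_n)>0$. For $x_1=x\in C$, define*

$$\begin{aligned}
y_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nA_nx_n),\\
C_n&=\{w\in C:\phi(w,y_n)\le\phi(w,x_n)+2\lambda_n\langle x_n-w,A_nx_n\rangle\},\\
Q_n&=\{w\in C:\langle x_n-w,Jx-Jx_n\rangle\ge0\},\\
x_{n+1}&=\Pi_{C_n\cap Q_n}x.
\end{aligned}\tag{2}$$

*Then $x_n\to\Pi_Fx$ strongly, where $F=\bigcap_n\mathrm{VI}(C,A_n)$.*

They also proved a version for the metric projection [11, Theorem 9]. We prove both results, with the second condition on $\lambda_n$ weakened to $\lambda_n\le2c_1\alpha_n$. Three parts of the argument in [11], the only earlier proof known to us, become unnecessary.

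* **The auxiliary parameters.** In [11], a cross term is absorbed by Young's inequality with a specially chosen sequence of weights, and this requires the gap between $\lambda_n$ and $2c_1\alpha_n$. We keep that term in the estimate (10), since it tends to zero by itself. This one estimate gives both $F\subset C_n$ and $A_nx_n-A_nz\to0$ for $z\in F$.
* **The preliminary study of $F$.** Our convergence proof does not use that $F$ is closed and convex. Both properties follow afterwards, by starting the iteration in the closed convex hull of $F$.
* **The second convergence proof.** For either projection, the single inequality (12) gives boundedness, $x_{n+1}-x_n\to0$, and strong convergence.

The plan of verifying the three limits in (v), and the ingredients of (10), come from [11]. Treating the hybrid method as successive minimization of a convex function is due to Combettes [6], and the use of (12) follows the usual analysis of that method; see [4, 9] and [12, Proposition 2.5]. No convergence theorem from these papers, and no lemma from [11], is assumed below.

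## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $S_E$ for the unit sphere. The space $E$ is *2-uniformly convex* if there is $c>0$ with $1-\|u+v\|/2\ge c\|u-v\|^2$ for all $u,v\in S_E$. Its norm is *uniformly Gâteaux differentiable* if, for each $w\in E$, the quotient $(\|v+tw\|-\|v\|)/t$ converges as $t\to0$, uniformly in $v\in S_E$.

From now on $E$ has both properties, and $C\subset E$ is nonempty, closed, and convex. Then $E$ is reflexive, strictly convex, and smooth. The duality mapping $J$, determined by $\langle v,Jv\rangle=\|v\|^2=\|Jv\|^2$, is a homogeneous bijection of $E$ onto $E^*$, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$; see [13]. The constant $c_1$ in Theorem 1 is any constant with the following property.

**Theorem 2** (Xu [14]). *In a smooth 2-uniformly convex Banach space there is $c_1>0$ such that, for all $u,v$,*

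$$\|u+v\|^2\ge\|u\|^2+2\langle v,Ju\rangle+c_1\|v\|^2.\tag{3}$$

Put

$$\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2=\|u\|^2-\|v\|^2-2\langle u-v,Jv\rangle.\tag{4}$$

The last expression and (3) show that

$$c_1\|u-v\|^2\le\phi(u,v)\le(\|u\|+3\|v\|)\,\|u-v\|.\tag{5}$$

For $x\in E$, let $f$ be either $\phi(\cdot,x)$ or $\|\cdot-x\|^2$. Its Gâteaux derivative $f'(v)$ is $2(Jv-Jx)$ or $2J(v-x)$, respectively. In both cases $f\ge0$, $f(x)=0$, $f'(x)=0$, and (3) gives

$$f(w)\ge f(v)+\langle w-v,f'(v)\rangle+c_1\|w-v\|^2\qquad(v,w\in E).\tag{6}$$

The function $f$ is continuous, strictly convex, and coercive. It is therefore weakly lower semicontinuous and has a unique minimizer $v$ on each nonempty closed convex set $K$. This point is the *generalized projection* $\Pi_Kx$ in the first case and the *metric projection* $P_Kx$ in the second. Differentiating $f$ at $v$ along segments in $K$ gives

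$$\langle w-v,f'(v)\rangle\ge0\qquad(w\in K).\tag{7}$$

We need two standard facts, which we prove for completeness. The first is the three-point inequality; compare Chen and Teboulle [15].

**Lemma 3.** *If $v\in E$, $a\in E^*$, and $y=\Pi_CJ^{-1}(Jv-a)$, then*

$$\phi(w,v)-\phi(w,y)\ge c_1\|v-y\|^2+2\langle y-w,a\rangle\qquad(w\in C).\tag{8}$$

*Proof.* By (4), the left side equals $\phi(y,v)+2\langle y-w,Jv-Jy\rangle$. Apply (5) to the first term. For the second, (7) gives $\langle y-w,Jv-a-Jy\rangle\ge0$. □

**Lemma 4.** *For each $w\in E$, the function $\phi(w,\cdot)$ is uniformly continuous on bounded sets.*

*Proof.* On $S_E$, the function $g(v)=\langle w,Jv\rangle$ is the uniform limit of the Lipschitz functions $v\mapsto(\|v+tw\|-\|v\|)/t$, so it is uniformly continuous there. Since $g$ is homogeneous and $|g(v)|\le\|w\|\|v\|$, it is uniformly continuous on bounded sets. Now use (4). □

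## 3. Main Results

The conditions of [11] on the operators $A_n:C\to E^*$, $n\in\mathbb N$, are as follows.

(i) The set $F=\bigcap_n\mathrm{VI}(C,A_n)$ is nonempty.

(ii) $\langle v-z,A_nv-A_nz\rangle\ge0$ whenever $n\in\mathbb N$, $v\in C$, and $z\in F$.

(iii) There are $\alpha_n>0$ with $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<\infty$ such that $\langle v-z,A_nv\rangle\ge\alpha_n\|A_nv-A_nz\|^2$ whenever $n\in\mathbb N$, $v\in C$, and $z\in F$.

(iv) $\{A_nz\}$ is bounded for each $z\in F$.

(v) Suppose that $\{z_n\}\subset C$ is bounded, $z\in F$, $\inf_nr_n>0$, and

$$z_{n+1}-z_n\to0,\qquad z_n-\Pi_CJ^{-1}(Jz_n-r_nA_nz_n)\to0,\qquad A_nz_n-A_nz\to0.$$

Then some subsequence of $\{z_n\}$ converges weakly to a point of $F$.

In [11] the weak limit in (v) is also written $z$, although the applications there show that any point of $F$ is meant. Requiring the limit to equal $z$ would be a stronger hypothesis, so that reading is covered as well.

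The next theorem contains Theorem 1.

**Theorem 5.** *Let $C$ be a nonempty closed convex subset of a 2-uniformly convex Banach space with a uniformly Gâteaux differentiable norm. Suppose that $\{A_n\}$ satisfies (i)–(v), that $\inf_n\lambda_n>0$, and that $\lambda_n\le2c_1\alpha_n$ for all $n$. Then $F$ is closed and convex and, for each $x_1=x\in C$, the sequence (2) is well defined and converges strongly to $\Pi_Fx$.*

*Proof.* With $f=\phi(\cdot,x)$, the last two lines of (2) read

$$Q_n=\{w\in C:\langle w-x_n,f'(x_n)\rangle\ge0\},\qquad x_{n+1}=\operatorname*{argmin}_{C_n\cap Q_n}f.\tag{9}$$

Each of $C_n$ and $Q_n$ is cut out of $C$ by a continuous affine inequality, and so is closed and convex. Let $z\in F$ be arbitrary, and write $a_n=A_nx_n$ and $b_n=A_nz$.

*Step 1: $F\subset C_n$ whenever $x_n\in C$ is defined.* Apply (8) with $(v,a,w)=(x_n,\lambda_na_n,z)$, add $2\lambda_n\langle x_n-y_n,a_n\rangle$ to both sides, and use (iii). This gives

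$$\phi(z,x_n)-\phi(z,y_n)+2\lambda_n\langle x_n-y_n,a_n\rangle\ \ge\ c_1\|x_n-y_n\|^2+2\lambda_n\alpha_n\|a_n-b_n\|^2.\tag{10}$$

Since $2c_1\lambda_n\alpha_n\ge\lambda_n^2$, the arithmetic–geometric mean inequality shows that the right side is at least $2\lambda_n\langle x_n-y_n,a_n-b_n\rangle$. Hence

$$\phi(z,y_n)-\phi(z,x_n)\le2\lambda_n\langle x_n-y_n,b_n\rangle\le2\lambda_n\langle x_n-z,b_n\rangle\le2\lambda_n\langle x_n-z,a_n\rangle,\tag{11}$$

where the last two inequalities use $z\in\mathrm{VI}(C,A_n)$ and (ii). Thus $z\in C_n$.

*Step 2: the iterates.* We have $Q_1=C$, and (7) gives $C_n\cap Q_n\subset Q_{n+1}$. By Step 1 and induction, the sequence is well defined and $F\subset C_n\cap Q_n$ for all $n$. By (6) and (9),

$$c_1\|w-x_n\|^2\le f(w)-f(x_n)\qquad(w\in Q_n).\tag{12}$$

Taking $w=z$ shows that $\{x_n\}$ is bounded and $f(x_n)\le f(z)$. Taking $w=x_{n+1}$ then shows that $f(x_n)$ increases to a limit $L\le\inf_Ff$, and that $x_{n+1}-x_n\to0$.

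*Step 3: the other two limits in (v).* The sequences $\{\alpha_n\}$ and $\{\lambda_n\}$ are bounded and bounded away from zero. By (iii),

$$\alpha_n\|a_n-b_n\|^2\le\|x_n-z\|\,(\|a_n-b_n\|+\|b_n\|),$$

so (iv) implies that $\{a_n\}$ is bounded. From $x_{n+1}\in C_n$, Step 2, and both halves of (5), we obtain

$$c_1\|x_{n+1}-y_n\|^2\le\phi(x_{n+1},x_n)+2\lambda_n\langle x_n-x_{n+1},a_n\rangle\to0.\tag{13}$$

Therefore $x_n-y_n\to0$. By Lemma 4 the left side of (10) tends to zero, and so $a_n-b_n\to0$.

*Step 4: convergence.* By (v) with $z_n=x_n$ and $r_n=\lambda_n$, a subsequence of $\{x_n\}$ converges weakly to some $u\in F$. Weak lower semicontinuity gives $f(u)\le L\le\inf_Ff$. Thus $u$ minimizes $f$ on $F$, and (12) with $w=u$ yields

$$c_1\|u-x_n\|^2\le L-f(x_n)\to0.$$

Finally, apply what has been proved to any starting point $x$ in the closed convex hull of $F$. This point lies in every $C_n\cap Q_n$ and minimizes $f$ on $E$. Hence $x_n=x$ for all $n$, and $x=u\in F$. So $F$ is closed and convex, and for every starting point $x\in C$ the minimizer $u$ is $\Pi_Fx$. □

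The same proof gives the result for the metric projection, which contains [11, Theorem 9].

**Theorem 6.** *Under the assumptions of Theorem 5, replace the last two lines of (2) by*

$$Q_n=\{w\in C:\langle x_n-w,J(x-x_n)\rangle\ge0\},\qquad x_{n+1}=P_{C_n\cap Q_n}x.\tag{14}$$

*Then $\{x_n\}$ is well defined and converges strongly to $P_Fx$.*

*Proof.* Formula (14) is (9) for $f=\|\cdot-x\|^2$. The preceding proof used only (9) and those properties of $f$ that Section 2 establishes for both choices. □

*Remark 7.* For any index $n$ such that $A_n$ vanishes on $F$, one may take $C_n=\{w\in C:\phi(w,y_n)\le\phi(w,x_n)\}$ in Theorems 5 and 6. The first inequality in (11) still gives $F\subset C_n$, and the last term in (13) is absent. This proves the variant stated in [11, Remark 10], which is used there for the proximal point algorithm.

## 4. The Variational Inequality Problem for Monotone Operators

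Let $I$ be a countable set. Following Nakajo, Shimoji, and Takahashi [16], we say that $i:\mathbb N\to I$ satisfies condition (NST) if there are integers $n_1<n_2<\cdots$ and $M_j\in\mathbb N$, $j\in I$, such that each $j$ belongs to $\{i(n_k),\dots,i(n_k+M_j-1)\}$ for all large $k$.

The following result was proved in [11, Theorems 11 and 12] for uniformly smooth $E$ and with a gap in the step size condition. We follow that argument, using Lemmas 3 and 4 in place of uniform smoothness.

**Theorem 8.** *Let $C$ be a nonempty closed convex subset of a 2-uniformly convex Banach space $E$ with a uniformly Gâteaux differentiable norm. For $j\in I$, let $B_j:C\to E^*$ be $\beta_j$-inverse strongly monotone. Suppose that*

* *$F=\bigcap_j\mathrm{VI}(C,B_j)\ne\emptyset$, and $\sup_j\|B_jz\|<\infty$ for each $z\in F$;*
* *$i$ satisfies (NST), and $0<\liminf_n\beta_{i(n)}\le\limsup_n\beta_{i(n)}<\infty$;*
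* *$\inf_n\lambda_n>0$, and $\lambda_n\le2c_1\beta_{i(n)}$ for all $n$.*

*Then, with $A_n=B_{i(n)}$ and $x_1=x\in C$, the sequences of Theorems 5 and 6 converge strongly to $\Pi_Fx$ and $P_Fx$, respectively.*

*Proof.* Since $i$ is onto, (i) holds with the same set $F$. Conditions (ii) and (iv) are immediate. Condition (iii), with $\alpha_n=\beta_{i(n)}$, follows by adding $\langle v-z,A_nz\rangle\ge0$ to the inequality of inverse strong monotonicity.

Let $z_n$, $z$, and $r_n$ be as in (v), and put $v_n=\Pi_CJ^{-1}(Jz_n-r_nA_nz_n)$. For each $w\in C$, Lemmas 3 and 4 give

$$2\langle v_n-w,A_nz_n\rangle\le\frac{\phi(w,z_n)-\phi(w,v_n)}{r_n}\to0.\tag{15}$$

After thinning out $\{n_k\}$, we may assume that $z_{n_k}\rightharpoonup u\in C$. Fix $j\in I$ and, for large $k$, choose $m_k$ with $n_k\le m_k<n_k+M_j$ and $i(m_k)=j$. The limits assumed in (v) give $z_{m_k}\rightharpoonup u$, $v_{m_k}\rightharpoonup u$, and $B_jz_{m_k}\to B_jz$. Consequently,

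$$\beta_j\|B_jz_{m_k}-B_ju\|^2\le\langle z_{m_k}-u,B_jz_{m_k}-B_ju\rangle\to0.$$

Passing to the limit in (15) along $m_k$ yields $\langle u-w,B_ju\rangle\le0$ for all $w\in C$. Since $j$ was arbitrary, $u\in F$. Thus (v) holds, and Theorems 5 and 6 apply. □
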